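\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Sharp Error Bounds for Carleman Linearization with Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the standard Carleman truncation for differential equations with bounded time-dependent coefficients and a forcing term, so that the origin need not be an equilibrium. We take two approaches. The first uses only bounds on the norms of the coefficients and of the initial state. For polynomial and analytic right-hand sides, we show that at every order the largest error compatible with these bounds is that of a scalar majorant equation, and that convergence is geometric as long as the majorant solution exists. For polynomial systems we compute the exact worst-case rate. The explicit bound of Forets and Pouly is the unforced quadratic case. The second approach uses the complex flow of the individual system, and can give convergence where norms alone cannot. For a polynomial system, it determines the exact rate of the error under the worst forcing of vanishing size. This holds on every compact interval on which the unforced solution exists, and on the half-line if that solution tends to zero and the linear part is exponentially stable. In particular, an arbitrarily small forcing can destroy convergence.
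\end{abstract}

\paragraph{Keywords:} Carleman linearization, polynomial ODEs, forced systems, majorant equation, guaranteed integration.

\section{Introduction}

Carleman's method \cite{Carleman} replaces a nonlinear differential equation by the infinite linear system satisfied by the monomials of its state. Discarding the monomials of degree above $N$ gives a finite linear model \cite{BellmanRichardson,KowalskiSteeb}. Such models are used in control theory \cite{Brockett}, reachability analysis \cite{ForetsSchilling} and quantum algorithms \cite{Liu}. In each case one needs to know the size of the truncation error $\eps_N(t)$.

For the quadratic system $x'=F_1x+F_2x^{[2]}$, Forets and Pouly \cite[Theorem 4.3]{FP} proved that, in the supremum norm,
\begin{equation}\label{eq:FP}
\norm{\eps_N(t)}\le \frac{\norm{x_0}e^{\norm{F_1}t}}{1-\chi(t)}\,\chi(t)^N,\qquad
\chi(t)=\frac{\norm{x_0}\norm{F_2}}{\norm{F_1}}\big(e^{\norm{F_1}t}-1\big),
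\end{equation}
as long as $\chi(t)<1$. They reduced higher degrees to degree two, and raised the question of systems with inputs. A version of \eqref{eq:FP} with the logarithmic norm is given in \cite[Proposition 47]{Das}. Boreale and Collodi \cite{BorealeCollodi} avoid the quadratic reduction, for unforced systems with an a priori bound on the solution. Amini, Zheng, Sun and Motee \cite{Amini} treat analytic vector fields near an equilibrium, and obtain bounds for all times under stability and smallness assumptions. Nonresonant unforced systems are treated in \cite{WuWangLi,Jennings}.

A forcing term $F_0$ destroys the triangular structure of the Carleman matrix, and less is known in this case. For dissipative quadratic systems, convergence holds when
\begin{equation}\label{eq:Reynolds}
\mathsf R:=\frac{\norm{F_2}\norm{x_0}+\norm{F_0}/\norm{x_0}}{|\mu(F_1)|}<1,\qquad \mu(F_1)<0 .
\end{equation}
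This criterion originates in \cite{Liu,Krovi}. Jennings et al.\ \cite{Jennings} repaired its proof and extended it to Lyapunov norms; see also \cite{LiAn}. Wang, Jia, Veerapaneni and Ding \cite{Wang} removed the implied lower bound on $\norm{x_0}$, and proved short-time convergence for forced quadratic systems. For analytic fields, Chen, Motee and Sun \cite[Section 2]{CMS} conjectured that convergence remains exponential if the forcing is small; see also their case study \cite{CMScase}. In \cite{CSM} they bypass the question by passing to a different, triangular embedding.

Here we keep the standard truncation and consider
\begin{equation}\label{eq:ode}
x'=f(t,x):=\sum_{j=0}^{k}F_j(t)\,x^{[j]},\qquad x(0)=x_0\in\C^n,
\end{equation}
with bounded measurable coefficients. This includes polynomial control systems with bounded inputs. The analytic case is $k=\infty$. Our contributions are the following.

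\begin{itemize}
\item Given bounds on the norms of the data, we find the exact worst-case error for every $N$: it is the error of a scalar majorant equation. Convergence is geometric during the whole lifetime of the majorant solution, with no stability assumption and no smallness of $F_0$ (Theorem~\ref{thm:comparison}). On this time range, this proves the convergence conjectured in \cite{CMS}. For $k<\infty$ we compute the exact worst-case rate (Theorem~\ref{thm:rate}). For $k=2$ we give a closed formula that contains \eqref{eq:FP} (Corollary~\ref{cor:quadratic}).

\item For $k<\infty$ we bound the error through an a priori estimate of the complex flow (Theorem~\ref{thm:flow}). This gives convergence for all times for some forced systems with arbitrarily large $\mathsf R$. We then determine, for an individual system, the exact rate under the worst forcing of vanishing size (Theorem~\ref{thm:robust}). On a compact interval we only assume that the unforced solution exists. On $[0,\infty)$ we assume that it tends to zero and that the linear part is exponentially stable.
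\end{itemize}

The first approach applies Cauchy's method of majorants to the error itself. The second extends the known fact that, without forcing, the truncated solution is a Taylor polynomial of the flow (used, for instance, in \cite{Das}).

Section~\ref{sec:prelim} fixes the norms, and Section~\ref{sec:embedding} describes the embedding. The results are stated and compared in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Unless stated otherwise, $\norm{\cdot}$ is an arbitrary norm on $\C^n$. Real systems are regarded as complex ones. For a function of time, $\norm{v}_\infty=\sup_t\norm{v(t)}$. The identity matrix is $\Id$. Differential equations and inequalities concern locally Lipschitz functions and hold almost everywhere. Inequalities between real vectors are componentwise.

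\subsection{Kronecker powers and their norms}

We write $x^{[i]}=x\otimes\cdots\otimes x$ with $i$ factors, likewise for matrices, and $x^{[0]}=1$. We give $\C^{n^i}$ the projective norm
\[
\norm{y}=\inf\Big\{\sum_l\norm{z_{l,1}}\cdots\norm{z_{l,i}} : y=\sum_l z_{l,1}\otimes\cdots\otimes z_{l,i}\Big\},
\]
and matrices the induced norms. Then $\norm{x^{[i]}}=\norm{x}^i$ and $\norm{A\otimes B}\le\norm{A}\norm{B}$. For $F\in\C^{n\times n^j}$,
\[
\norm{F}=\max\{\norm{F(z_1\otimes\cdots\otimes z_j)} : \norm{z_1},\dots,\norm{z_j}\le1\}.
\]
For the supremum norm this is at most the row-sum norm used in \cite{FP}. For the Euclidean norm it is at most the spectral norm.

A vector of $\C^{n^i}$ is \emph{symmetric} if it is a linear combination of powers $z^{[i]}$. A matrix $G\in\C^{n\times n^i}$ is \emph{symmetric} if $G(z_1\otimes\cdots\otimes z_i)$ does not depend on the order of the factors. Banach's theorem \cite{Banach,Dineen} states that, for the Euclidean norm and symmetric $G$, we have $\norm{G}=\max_{\norm z\le1}\norm{Gz^{[i]}}$. Cauchy's estimate on complex lines therefore gives the following.

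\begin{lemma}\label{lem:cauchy}
Use the Euclidean norm. Let $\Phi$ be holomorphic near the ball $\norm z\le R$, with Taylor series $\sum_iG_iz^{[i]}$ and $G_i$ symmetric. If $\norm{\Phi(z)-\Phi(0)}\le M$ on this ball, then $\norm{G_i}\le MR^{-i}$ for $i\ge1$.
\end{lemma}

\subsection{Logarithmic norm and comparison}

The logarithmic norm is $\mu(A)=\lim_{h\downarrow0}(\norm{\Id+hA}-1)/h$. In the Euclidean case it is the largest eigenvalue of $(A+A^*)/2$. If $y'=Ay+g$, then $\norm{y}'\le\mu(A)\norm y+\norm g$; see \cite{Soderlind}. We also need the linear case of Kamke's comparison theorem \cite{Kamke}.

\begin{lemma}\label{lem:kamke}
Let $B$ be a real matrix with nonnegative off-diagonal entries. If $v'-Bv\le V'-BV$ and $v(0)\le V(0)$, then $v\le V$.
\end{lemma}
\begin{proof}
The matrix $e^{tB}=e^{-ct}e^{t(B+c\Id)}$ has nonnegative entries for $t\ge0$, as one sees by taking $c$ large. Apply variation of constants to $V-v$.
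\end{proof}

\section{Carleman embedding}\label{sec:embedding}

\subsection{Infinite-dimensional ODE}

For $i\ge1$ and $0\le j\le k$, the transfer matrices of \eqref{eq:ode} are
\[
A^i_{i+j-1}(t)=\sum_{\nu=1}^{i}\Id^{[\nu-1]}\otimes F_j(t)\otimes\Id^{[i-\nu]} .
\]
All other $A^i_l$ are zero. By the Leibniz rule, $y_i=x^{[i]}$ satisfies $y_i'=\sum_{l}A^i_ly_l$ for $i\ge0$. We have
\begin{equation}\label{eq:Anorm}
\norm{A^i_{i+j-1}}\le i\norm{F_j},\qquad \mu(A^i_i)\le i\mu(F_1),
\end{equation}
the latter because $e^{hA^i_i}=(e^{hF_1})^{[i]}$.

\subsection{Truncation}

The truncation of order $N\ge1$ is
\begin{equation}\label{eq:trunc}
\hat y_i'=\sum_{l=0}^{N}A^i_l\,\hat y_l,\qquad \hat y_i(0)=x_0^{[i]},\qquad 0\le i\le N .
\end{equation}
In particular $\hat y_0=1$. The vector $A^i_{i+j-1}z^{[i+j-1]}$ is the derivative of $(z+hF_jz^{[j]})^{[i]}$ at $h=0$. Hence the transfer matrices preserve symmetric vectors, and all the $\hat y_i$ are symmetric. It also follows that they depend only on $f$, and not on the matrices chosen to represent it.

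\subsection{The majorant equation}

Fix numbers $r_0$ and $a_j$ such that, for all $t$,
\begin{equation}\label{eq:class}
\norm{x_0}\le r_0,\qquad \mu(F_1(t))\le a_1,\qquad \norm{F_j(t)}\le a_j\quad(j\ne1).
\end{equation}
Only $a_1$ can be negative. We assume that $p(r)=\sum_ja_jr^j$ has radius of convergence $r_\infty>r_0$, which is automatic if $k<\infty$. The \emph{majorant equation} is
\begin{equation}\label{eq:majorant}
u'=p(u),\qquad u(0)=r_0 .
\end{equation}
Let $T^*>0$ be the lifetime of $u$ in $[0,r_\infty)$. Thus
\[
T^*=\int_{r_0}^{r_\infty}\frac{\mathrm dr}{p(r)}\quad\text{if $p>0$ on $[r_0,r_\infty)$},\qquad T^*=\infty\quad\text{otherwise}.
\]
Since $\norm{x}'\le p(\norm x)$, the solution $x$ exists on $[0,T^*)$ and satisfies $\norm x\le u$ there. Equation \eqref{eq:majorant} is itself a system of the form \eqref{eq:ode} satisfying \eqref{eq:class}. We write $\hat u_0,\dots,\hat u_N$ for the solution of its truncation.

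\section{Main results}\label{sec:main}

\begin{definition}
The \emph{error} of the truncation of order $N$ is $\eps_N(t)=x(t)-\hat y_1(t)$. For the majorant equation we denote it by $\E_N(t)=u(t)-\hat u_1(t)$.
\end{definition}

The bounds of Section~\ref{ssec:comparison} use only \eqref{eq:class}. Those of Section~\ref{ssec:flow} depend on the flow of the given system.

\subsection{Comparison method}\label{ssec:comparison}

\begin{theorem}\label{thm:comparison}
Let $2\le k\le\infty$, assume \eqref{eq:class}, and let $0\le t<T^*$ and $N\ge1$.
\begin{enumerate}
\item[(a)] We have $\norm{\eps_N(t)}\le\E_N(t)$. Thus $\E_N(t)$ is the maximum of the error over all systems, in all dimensions, that satisfy \eqref{eq:class}.
\item[(b)] If $w:[0,t]\to(0,r_\infty)$ satisfies $w'\ge p(w)$ and $w(0)\ge\norm{x_0}$, then
\begin{equation}\label{eq:super}
\norm{\eps_N(t)}\le w(t)\Big(\max_{0\le s\le t}\frac{\norm{x(s)}}{w(s)}\Big)^{N+1}
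\le w(t)\Big(\max_{0\le s\le t}\frac{u(s)}{w(s)}\Big)^{N+1}.
\end{equation}
\end{enumerate}
In particular $\eps_N\to0$ geometrically, uniformly on compact subsets of $[0,T^*)$.
\end{theorem}

The proof is in Section~\ref{ssec:proofcomparison}. Whatever $n$ is, $\E_N$ is computed from one scalar equation and one linear system of size $N+1$.

Now let $2\le k<\infty$ and $a_k>0$. For $0<\tau<T^*$, let $\rho(\tau)>r_0$ be the initial value for which the solution of $u'=p(u)$ blows up exactly at time $\tau$, so that $\int_{\rho(\tau)}^\infty \mathrm dr/p(r)=\tau$. With $1/\rho(0)=0$, the function $1/\rho$ is continuous on $[0,T^*)$.

\begin{theorem}\label{thm:rate}
Let $2\le k<\infty$, $a_k>0$ and $0<t<T^*$. Then
\[
\lim_{N\to\infty}\E_N(t)^{1/N}=q(t):=\max_{0\le s\le t}\frac{u(s)}{\rho(t-s)}<1 .
\]
\end{theorem}

No bound that uses only \eqref{eq:class} can have a smaller rate than $q(t)$. Nor can it hold beyond $T^*$, since the extremal solution blows up there.

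For $k=2$ everything is explicit. Let $\ell$ solve $\ell'=1+a_1\ell+a_0a_2\ell^2$ with $\ell(0)=0$, that is,
\[
\ell(t)=\frac{2}{\omega\coth(\omega t/2)-a_1},\qquad \omega=\sqrt{a_1^2-4a_0a_2}.
\]
Here $\omega$ may be imaginary, and for $\omega=0$ one takes the limit.

\begin{corollary}\label{cor:quadratic}
Let $k=2$ and $a_2>0$, assume \eqref{eq:class}, and put $\chi(t)=a_2r_0\ell(t)$. For $0<t<T^*$ we have $\chi(t)<1$ and
\begin{equation}\label{eq:quadratic}
\norm{\eps_N(t)}\le\frac{r_0\,\ell'(t)}{1-\chi(t)}\,\chi(t)^N+(N+1)\,a_0\,\ell(t)\,q(t)^N .
\end{equation}
The optimal rate is
\[
q(t)=\begin{cases}
\chi(t) & \text{if } a_0\ell(t)\le r_0,\\[2pt]
a_0a_2\,\ell\big(\tfrac{t+t_0}{2}\big)^2 & \text{otherwise, where $t_0\in[0,t)$ solves } a_0\ell(t_0)=r_0 .
\end{cases}
\]
\end{corollary}

These two results are proved in Section~\ref{ssec:proofrate}.

\subsection{Complex flow method}\label{ssec:flow}

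In this subsection $k<\infty$ and the norm is Euclidean. For $s\le t$, let $\Phi_{t,s}(z)$ be the value at time $t$ of the solution of $x'=f(t,x)$ that equals $z\in\C^n$ at time $s$. The map $\Phi_{t,s}$ is holomorphic on the open set where it is defined.

\begin{theorem}\label{thm:flow}
Assume \eqref{eq:class}, and let $t>0$ and $R>\norm{x_0}$. Suppose that, for all $s\in[0,t]$ and all $z\in\C^n$ with $\norm z\le R$, the value $\Phi_{t,s}(z)$ is defined and $\norm{\Phi_{t,s}(z)-\Phi_{t,s}(0)}\le M(s)$, with $M$ continuous. Take any $r>0$, and set
\[
m=\max\{r,\norm{x_0}\},\qquad \kappa=\max\{0,p(r)/r\}.
\]
Then
\[
\norm{\eps_N(t)}\le M(0)\,\frac{(\norm{x_0}/R)^{N+1}}{1-\norm{x_0}/R}
+\frac{(N+1)a_0}{R}\int_0^tM(s)\Big(\frac{me^{\kappa s}}{R}\Big)^N\dd s .
\]
\end{theorem}

The proof is in Section~\ref{ssec:proofflow}. The majorant $p$ enters only through its value at one radius $r$, which can be much smaller than $\norm{x_0}$.

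If the ball is replaced by thin moving ellipsoids, the rate becomes exact in the limit of small forcing. Fix $F_1,\dots,F_k$ and $x_0$, and regard $F_0$ as a variable input. Let $I=[0,T]$ or $I=[0,\infty)$. Let $W(t,s)$ be the transition matrix of $x'=F_1(t)x$, and assume that, for some $C_0\ge1$ and $\beta>0$,
\begin{equation}\label{eq:stable}
\norm{W(t,s)}\le C_0e^{-2\beta(t-s)}\qquad\text{for all $s\le t$ in $I$}.
\end{equation}
This is no restriction if $I$ is compact. Let $c(s)=W(s,0)x_0$ be the solution of the linear part.

\begin{definition}
A pair $(s,z)\in I\times\C^n$ is \emph{regular} if the solution of the unforced equation ($F_0=0$) that equals $z$ at time $s$ exists at all later times in $I$ and, if $I=[0,\infty)$, tends to $0$. We set
\[
\gamma(s)=\inf\big\{q>0 : (s,\zeta c(s))\text{ is regular for all }\zeta\in\C,\ |\zeta|\le1/q\big\},
\]
and $\gamma^*=\sup_{s\in I}\gamma(s)$. If $x$ exists on $I$, the \emph{rate} of the truncation is
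\[
\Lambda(F_0)=\limsup_{N\to\infty}\Big(\sup_{t\in I}\norm{\eps_N(t)}\Big)^{1/N}.
\]
\end{definition}

\begin{theorem}\label{thm:robust}
Let $k<\infty$, assume \eqref{eq:stable}, and let $(0,x_0)$ be regular. Then $\gamma^*<\infty$, and the following hold.
\begin{enumerate}
\item[(a)] $\Lambda(0)=\gamma(0)$.
\item[(b)] For every $q>\gamma^*$ there are $\delta,C>0$ such that, whenever $\norm{F_0}_\infty\le\delta$, the solution $x$ exists on $I$ and $\sup_{t\in I}\norm{\eps_N(t)}\le Cq^N$ for all $N$.
\item[(c)] For every $q<\gamma^*$ and $\delta>0$ there is an input with $\norm{F_0}_\infty\le\delta$ for which $x$ exists on $I$ and $\Lambda(F_0)>q$. It can be taken real if $F_1,\dots,F_k$ and $x_0$ are real.
\end{enumerate}
Consequently
\[
\lim_{\delta\downarrow0}\ \sup_{\norm{F_0}_\infty\le\delta}\Lambda(F_0)=\gamma^* .
\]
\end{theorem}

Part (a) is essentially the Cauchy--Hadamard formula, and is included for comparison. The proof is in Section~\ref{ssec:proofrobust}.

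\subsection{Relationship between the error bounds}

\paragraph{Unforced systems.} With $a_0=0$, $a_1=\norm{F_1}$, $a_2=\norm{F_2}$ and $r_0=\norm{x_0}$, estimate \eqref{eq:quadratic} is \eqref{eq:FP}. Because forcing is now allowed, the same hypotheses give a strictly better rate if we linearize around $x_0$, as is done in \cite{Wang}. Indeed, let $k<\infty$, $a_k>0$, $r_0>0$ and $a_1\ge\norm{F_1}_\infty$. By the binomial formula, the equation for $x-x_0$ has the majorant $p(r_0+r)$ and the initial value $0$. So $T^*$ and the size of the truncation are unchanged, while the worst-case rate becomes
\[
\max_{0\le s\le t}\frac{u(s)-r_0}{\rho(t-s)-r_0}<q(t),\qquad 0<t<T^* .
\]
For $p(r)=a_2r^2$, Corollary~\ref{cor:quadratic} shows that the rate $\chi$ is replaced by $(\chi/(2-\chi))^2$. At $t=T^*/2$ this is $1/9$ instead of $1/2$.

\paragraph{Dissipative systems.} Let $k=2$, and suppose that $p$ has roots $0\le r_-<r_+$ and that $r_0<r_+$. Taking $w=r_+$ in \eqref{eq:super} gives
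\[
\sup_{t\ge0}\norm{\eps_N(t)}\le r_+\big(\max\{r_0,r_-\}/r_+\big)^{N+1}
\]
in any norm. This covers \eqref{eq:Reynolds}, which says that $p(\norm{x_0})<0$. Wu and Li \cite[Theorem 2.1]{WuLi} proved a bound of this form for discrete-time systems.

\paragraph{Beyond norms.} Let $F_1,\dots,F_k$ be constant, let the eigenvalues of $F_1$ have negative real parts, and take $I=[0,\infty)$. The basin of attraction of $0$ in $\C^n$ is open. Hence $\gamma^*<1$ exactly when it contains the compact set
\[
\{\zeta e^{sF_1}x_0 : |\zeta|\le1,\ s\ge0\}.
\]
For $x_0$ in the basin, Theorem~\ref{thm:robust} shows that this is necessary and sufficient for a bound $Cq^N$, with $q<1$, to hold for all times and all small forcings. In particular it suffices that $x_0$ lie in a closed Lyapunov ellipsoid of the \emph{linear part} contained in the basin. The Lyapunov criteria of \cite{Jennings} require in addition that dissipation dominate the norm of the nonlinear term on that ellipsoid. On the other hand, they give an explicit admissible size of the forcing, which Theorem~\ref{thm:robust} does not. Theorem~\ref{thm:flow} can supply one, as in Example~\ref{ex:large}.

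\subsection{Examples}

\begin{example}
Consider the Van der Pol oscillator $x_1'=x_2$, $x_2'=-x_1+0.6(1-x_1^2)x_2$ with $x_0=(0,0.5)$, for which \cite{FP} reports the horizon $0.58$. In the Euclidean norm, with $F_3$ symmetric, we can take $a_1=0.6$ and $a_3=0.6\max_{\norm z=1}|z_1^2z_2|=0.4/\sqrt3$. Theorem~\ref{thm:comparison} gives
\[
T^*=\frac{1}{2a_1}\ln\Big(1+\frac{a_1}{a_3r_0^2}\Big)=\frac{\ln(1+6\sqrt3)}{1.2}\approx2.03 .
\]
For the variant in \cite[Section 4.1]{BorealeCollodi}, the horizon $0.56$ obtained there becomes $\frac12\ln13\approx1.28$.
\end{example}

\begin{example}\label{ex:large}
Let $x'=F_0(t)+\lambda x+x^2$ in $\C$, with $\operatorname{Re}\lambda=-1$, $|\lambda|\ge2$ and $|F_0|\le1/4$. Let $1/2<|x_0|<|\lambda|/3$. Here $p(r)=(r-1/2)^2$, so norms give only the horizon $T^*=1/(|x_0|-1/2)$. Also $\mathsf R\ge|x_0|$, which is arbitrarily large for suitable $\lambda$ and $x_0$.

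The variable $y=x/(1+x/\lambda)$ satisfies $y'=\lambda y+F_0(1-y/\lambda)^2$. On the disc $|y|\le|\lambda|/2$, the last term is bounded by $9/16$ and has Lipschitz constant at most $1/2$. So this disc is invariant, and distances in it contract at least like $e^{-t/2}$. It contains the image of $|x|\le|\lambda|/3$, and $|\mathrm dx/\mathrm dy|\le4$ on it. Theorem~\ref{thm:flow} therefore applies with $R=|\lambda|/3$, $M(s)=2|\lambda|e^{-(t-s)/2}$, $r=1/2$ and $\kappa=0$. It gives
\[
\sup_{t\ge0}|\eps_N(t)|\le\Big(\frac{6|x_0|}{1-\theta}+3(N+1)\Big)\theta^N,\qquad\theta=\frac{3|x_0|}{|\lambda|}<1 .
\]
\end{example}

\begin{example}\label{ex:destroy}
Let $x_1'=-x_2$, $x_2'=x_1$, $x_3'=x_1x_3^2$, with $x_0=(1,0,b)$ and $1/2<b<1$. Take $I=[0,T]$ with $T\ge3\pi/2$. Then $c(s)=(\cos s,\sin s,b)$, and the solution through $(s,\zeta c(s))$ has third component
\[
\frac{\zeta b}{1-\zeta^2b\,(\sin t-\sin s)} .
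\]
Hence $\gamma(0)=\sqrt b<1<\sqrt{2b}=\gamma^*$. Without forcing the truncation converges geometrically on $I$. By Theorem~\ref{thm:robust}(c), there are arbitrarily small real forcings for which the maximal error on $I$ grows exponentially along a sequence of orders.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:comparison}}\label{ssec:proofcomparison}

Let $B=(B_{il})_{0\le i,l\le N}$ be the truncated Carleman matrix of \eqref{eq:majorant}. Thus $B_{i,i+j-1}=ia_j$, and the other entries vanish. Its off-diagonal entries are nonnegative. The discarded terms form the vector $\sigma(r)$ with components
\[
\sigma_i(r)=i\sum_{j:\ i+j-1>N}a_jr^{i+j-1},\qquad 0\le i\le N .
\]
Only $j\ge2$ occurs here. So $\sigma$ has nonnegative coefficients, and it contains only powers of degree at least $N+1$.

Put $e_i=\norm{y_i-\hat y_i}$ and $d_i=u^i-\hat u_i$. Subtracting \eqref{eq:trunc} from the exact equations and using \eqref{eq:Anorm}, we get
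\[
e'\le Be+\sigma(\norm x),\qquad d'=Bd+\sigma(u),\qquad e(0)=d(0)=0 .
\]
Since $\norm x\le u$, Lemma~\ref{lem:kamke} gives $e\le d$. The component $i=1$ is (a). The same lemma gives $\hat u\ge0$, so that
\begin{equation}\label{eq:sandwich}
0\le\hat u_i\le u^i .
\end{equation}

For (b), let $\theta=\max_{[0,t]}\norm x/w$. Scalar comparison gives $\theta\le1$, and hence $\sigma(\norm x)\le\theta^{N+1}\sigma(w)$. The vector $V=(w^i)_{0\le i\le N}$ satisfies
\[
V_i'\ge iw^{i-1}p(w)=(BV)_i+\sigma_i(w).
\]
Lemma~\ref{lem:kamke} gives $e\le\theta^{N+1}V$ on $[0,t]$, which proves \eqref{eq:super}.

Finally, let $w$ solve $w'=p(w)$ with $w(0)$ slightly larger than $r_0$. Then $w$ exists on $[0,t]$ and $w>u$ there, so that $\theta<1$. \qed

\subsection{An identity for the error}

The remaining proofs pair the truncated solution with the exact flow, in the spirit of the Gr\"obner--Alekseev formula \cite[Section I.14]{HNW}.

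Let $k<\infty$. Suppose that $x$ exists on $[0,t]$ and that $\Phi_{t,s}(0)$ is defined for every $s\in[0,t]$. By compactness, the maps $\Phi_{t,s}$ are defined on a common ball around $0$, where they are Lipschitz in $s$. Write
\[
\Phi_{t,s}(z)=\sum_{i\ge0}G_i(t,s)\,z^{[i]},
\]
with $G_i$ symmetric. For a bounded measurable function $v$, define
\begin{align*}
\T_N(t)&=x(t)-\sum_{i=0}^NG_i(t,0)\,x_0^{[i]},\\
J_N[v](t)&=(N+1)\int_0^tG_{N+1}(t,s)\big(v(s)\otimes\hat y_N(s)\big)\dd s .
\end{align*}
Here $\hat y_N$ is the last block of the truncation of order $N$.

\begin{proposition}\label{prop:identity}
Under these assumptions,
\begin{equation}\label{eq:pairing}
\frac{\mathrm d}{\mathrm ds}\sum_{i=0}^NG_i(t,s)\hat y_i(s)=-(N+1)\,G_{N+1}(t,s)\big(F_0(s)\otimes\hat y_N(s)\big),
\end{equation}
and therefore
\begin{equation}\label{eq:identity}
\eps_N(t)=\T_N(t)+J_N[F_0](t).
\end{equation}
\end{proposition}

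\begin{proof}
Differentiating $\Phi_{t,s}=\Phi_{t,s+h}\circ\Phi_{s+h,s}$ at $h=0$, at a Lebesgue point $s$ of the coefficients, gives the backward equation
\begin{equation}\label{eq:backward}
\partial_s\Phi_{t,s}(z)+D\Phi_{t,s}(z)f(s,z)=0 .
\end{equation}
Its part of degree $i$ in $z$ is
\[
\Big(\partial_sG_i+\sum_{l=1}^{i+1}G_lA^l_i\Big)z^{[i]}=0 .
\]
By linearity we may replace $z^{[i]}$ by the symmetric vector $\hat y_i(s)$. Since $A^l_i=0$ for $l>i+1$, equation \eqref{eq:trunc} gives
\[
\frac{\mathrm d}{\mathrm ds}\sum_{i=0}^NG_i\hat y_i
=-\sum_{l=1}^{N+1}\sum_{i=0}^NG_lA^l_i\hat y_i+\sum_{l=1}^{N}\sum_{i=0}^NG_lA^l_i\hat y_i
=-G_{N+1}A^{N+1}_N\hat y_N .
\]
As $G_{N+1}$ is symmetric, this is \eqref{eq:pairing}. The sum on the left equals $\hat y_1(t)$ at $s=t$, and $x(t)-\T_N(t)$ at $s=0$. Integration gives \eqref{eq:identity}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate} and Corollary \ref{cor:quadratic}}\label{ssec:proofrate}

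\begin{proof}[Proof of Theorem \ref{thm:rate}]
The solution starting from $u(s)$ has lifetime $T^*-s>t-s$. Hence $u(s)<\rho(t-s)$, and $q(t)<1$.

For small $h>0$, the function $w(s)=\rho(t+h-s)$ solves $w'=p(w)$ with $w(0)>r_0$. Applying \eqref{eq:super} to the majorant equation and letting $h\downarrow0$ gives $\limsup\E_N(t)^{1/N}\le q(t)$.

For the lower bound, let $\psi_\tau(z)=\sum_ig_i(\tau)z^i$ be the flow of $u'=p(u)$. It is holomorphic for $|z|<\rho(\tau)$, because $|\psi_\tau(z)|\le\psi_\tau(|z|)$. We have $g_0\ge0$. For $i\ge1$, the difference $g_i'-p'(g_0)g_i$ is a polynomial in $g_0,\dots,g_{i-1}$ with nonnegative coefficients. So all the $g_i$ are nonnegative, by induction. Integrating \eqref{eq:pairing} over $[s,t]$ and using \eqref{eq:sandwich}, we obtain $\hat u_1(t)\le\sum_{i\le N}g_i(t-s)u(s)^i$. Since $u(t)=\psi_{t-s}(u(s))$, it follows that
\begin{equation}\label{eq:lower}
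\E_N(t)\ge\sum_{i>N}g_i(t-s)\,u(s)^i,\qquad 0\le s<t .
\end{equation}

Fix $s$, and write $\tau=t-s$ and $\rho=\rho(\tau)$. For $z<\rho$ close to $\rho$, computing the lifetime of the solution starting from $\psi_\tau(z)$ in two ways gives
\[
\int_{\psi_\tau(z)}^\infty\frac{\mathrm dr}{p(r)}=\int_z^{\rho}\frac{\mathrm dr}{p(r)} .
\]
As $p(\rho)>0$, we get $\psi_\tau(z)\sim C(1-z/\rho)^{-\alpha}$ for $z\uparrow\rho$, where $\alpha=1/(k-1)$ and $C>0$. The Tauberian theorem for power series \cite[XIII.5, Theorem 5]{Feller} states that, for nonnegative coefficients, this implies
\[
\sum_{i\le L}g_i(\tau)\rho^i\sim\frac{CL^\alpha}{\Gamma(\alpha+1)}\qquad(L\to\infty).
\]
So for any $h>0$ and all large $N$, the sum of $g_i(\tau)\rho^i$ over $N<i\le(1+h)N$ is at least $1$. Then \eqref{eq:lower} gives $\E_N(t)\ge(u(s)/\rho)^{(1+h)N}$. As $h$ and $s$ are arbitrary, $\liminf\E_N(t)^{1/N}\ge q(t)$.
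\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:quadratic}]
We have $\ell''=(a_1+2a_0a_2\ell)\ell'$. Hence $\ell'>0$, and differentiation shows that
\[
\psi_\tau(z)=a_0\ell(\tau)+\frac{\ell'(\tau)\,z}{1-a_2\ell(\tau)z}.
\]
Thus $\rho=1/(a_2\ell)$ and $g_i=\ell'\rho^{1-i}$ for $i\ge1$. In particular $\chi(t)=r_0/\rho(t)<1$. For the majorant equation, \eqref{eq:identity} reads
\[
\E_N(t)=\frac{r_0\ell'(t)}{1-\chi(t)}\chi(t)^N+(N+1)a_0\int_0^t\ell'(t-s)\frac{\hat u_N(s)}{\rho(t-s)^N}\dd s .
\]
By \eqref{eq:sandwich} the integral is at most $\ell(t)q(t)^N$. Theorem~\ref{thm:comparison}(a) now gives \eqref{eq:quadratic}.

It remains to compute $q(t)$, and we may assume $u\not\equiv0$. With $w(s)=\rho(t-s)$, we have on $(0,t)$
\[
\Big(\ln\frac uw\Big)'=\frac{p(u)}u-\frac{p(w)}w=\frac{a_2(w-u)}{u}\,\big(a_0\ell(t-s)-u(s)\big).
\]
Suppose first that $r_0\ge a_0\ell(t)$. Then $u\ge a_0\ell(t)$ throughout, because $p(a_0\ell(t))=a_0\ell'(t)\ge0$. So $u/w$ is largest at $s=0$. Otherwise $u(s)=a_0\ell(t_0+s)$, and the derivative changes sign from positive to negative at $s=(t-t_0)/2$.
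\end{proof}

\subsection{Proof of Theorem \ref{thm:flow}}\label{ssec:proofflow}

The last block can be bounded for all times, even after the majorant solution has blown up.

\begin{lemma}\label{lem:top}
Assume \eqref{eq:class}, and let $r$, $m$ and $\kappa$ be as in Theorem~\ref{thm:flow}. Then $\norm{\hat y_N(s)}\le(me^{\kappa s})^N$ for all $s\ge0$.
\end{lemma}

\begin{proof}
The vector $v=(\norm{\hat y_i})_{0\le i\le N}$ satisfies $v'\le Bv$, with $B$ as in Section~\ref{ssec:proofcomparison}. Put $V_i(s)=(me^{\kappa s})^Nr^{i-N}$. Since $m\ge r$, we have $V_i(0)\ge m^i\ge v_i(0)$. Moreover
\[
V_i'=N\kappa V_i\ge i\,\frac{p(r)}r\,V_i\ge(BV)_i .
\]
Lemma~\ref{lem:kamke} gives $v_N\le V_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
By Lemma~\ref{lem:cauchy}, $\norm{G_i(t,s)}\le M(s)R^{-i}$ for $i\ge1$. As $\norm{x_0}<R$, we have $\T_N(t)=\sum_{i>N}G_i(t,0)x_0^{[i]}$, which is bounded by the first term of the estimate. By Lemma~\ref{lem:top}, $J_N[F_0](t)$ is bounded by the second term. Now apply \eqref{eq:identity}.
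\end{proof}

\subsection{Proof of Theorem \ref{thm:robust}}\label{ssec:proofrobust}

For the upper bound we apply Lemma~\ref{lem:top} in coordinates adapted to $c(s)$. For the lower bound we use the nonlinear terms along $c(s)$ as inputs, and recover the Taylor coefficients of the flow from the response of the error.

We need two standard facts, proved in the appendices. The second is a form of the two-constants theorem; see \cite{Ransford}.

\begin{lemma}\label{lem:stability}
Assume \eqref{eq:stable}. There is $d_0>0$ such that all pairs $(s,z)$ with $\norm z\le d_0$ are regular. Let $K$ be a set of regular pairs such that $\{(s,z)\in K:\norm z\ge h\}$ is compact for every $h>0$. Then there are $d,\delta,M>0$ with the following property. If $\norm{F_0}_\infty\le\delta$, $(s,z')\in K\cup(I\times\{0\})$ and $\norm{z-z'}\le d$, then $\Phi_{t,s}(z)$ is defined for all $t\ge s$ in $I$, and
\[
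\norm{\Phi_{t,s}(z)-\Phi_{t,s}(0)}\le Me^{-\beta(t-s)} .
\]
\end{lemma}

\begin{lemma}\label{lem:twoconstants}
Let $q,L>0$. Let $H_N$ be $\C^n$-valued functions, holomorphic near the disc $|\lambda|\le\lambda_0$ and bounded by $L^N$ on it. If $\limsup_N\norm{H_N(\lambda)}^{1/N}\le q$ for all real $\lambda$ with $0<|\lambda|\le\lambda_0$, then the same holds for $\lambda=0$.
\end{lemma}

Since $c$ is bounded, Lemma~\ref{lem:stability} gives $\gamma^*<\infty$. With $K=\{(0,x_0)\}$, it shows that for all small inputs $x$ exists on $I$ and Proposition~\ref{prop:identity} applies at every $t\in I$.

\subsubsection{The Taylor remainder}

\begin{lemma}\label{lem:taylor}
Under the assumptions of Theorem~\ref{thm:robust}, the following hold.
\begin{enumerate}
\item[(i)] If $q>\gamma(0)$, there are $\delta,C>0$ such that $\sup_{t\in I}\norm{\T_N(t)}\le Cq^N$ for all $N$, whenever $\norm{F_0}_\infty\le\delta$.
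\item[(ii)] For $F_0=0$ and $s\in I$,
\[
\gamma(s)\le\limsup_{i\to\infty}\Big(\sup_{t\in I,\ t\ge s}\norm{G_i(t,s)\,c(s)^{[i]}}\Big)^{1/i}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $R\ne1$ with $\gamma(0)<1/R<q$. Apply Lemma~\ref{lem:stability} to the set consisting of $(0,x_0)$ and the pairs $(0,\zeta x_0)$ with $|\zeta|\le R$. Cauchy's estimate in $\zeta$ gives $\norm{G_i(t,0)x_0^{[i]}}\le MR^{-i}$ for $i\ge1$. Also $\norm{x(t)-G_0(t,0)}\le M$. If $R>1$, then $\norm{\T_N}\le M\sum_{i>N}R^{-i}$. If $R<1$, then $\norm{\T_N}\le M\sum_{i=0}^NR^{-i}$. Both sums are $O(R^{-N})$.

(ii) Let $q$ exceed the right-hand side. We have $G_0=0$. By Lemmas~\ref{lem:stability} and~\ref{lem:cauchy}, each $G_i(t,s)$ is $O(e^{-\beta(t-s)})$. So the series
\[
X(t,\zeta)=\sum_{i\ge1}\zeta^iG_i(t,s)c(s)^{[i]}
\]
converges uniformly for $t\ge s$ in $I$ and $|\zeta|\le1/q$. If $I=[0,\infty)$, its sum tends to $0$ as $t\to\infty$. The two sides of
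\[
X(t,\zeta)=\zeta c(s)+\int_s^tf(\tau,X(\tau,\zeta))\dd\tau
\]
are continuous on this disc, holomorphic inside, and equal for small $\zeta$. Hence they are equal on the disc. So $(s,\zeta c(s))$ is regular for $|\zeta|\le1/q$.
\end{proof}

For $F_0=0$ we have $\eps_N=\T_N$, and so $G_N(t,0)x_0^{[N]}=\eps_{N-1}(t)-\eps_N(t)$. Thus (i) gives $\Lambda(0)\le\gamma(0)$, and (ii) gives the reverse inequality. This proves part (a).

\subsubsection{The upper bound}

Let $\gamma^*<1/R<q$. Apply Lemma~\ref{lem:stability} to
\[
K=\{(s,\zeta c(s)) : s\in I,\ |\zeta|\le R\},
\]
obtaining $d$, $\delta$ and $M$. The compactness condition holds because $c(s)\to0$ if $I$ is unbounded.

We enclose these discs in ellipsoids by means of a Lyapunov differential equation, a usual device of ellipsoidal calculus \cite{KurzhanskiValyi}. Constant Lyapunov transforms were applied to Carleman linearization in \cite{Jennings}. Put
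\[
P(s)=W(s,0)W(s,0)^*+\int_0^sW(s,\tau)W(s,\tau)^*\dd\tau .
\]
By \eqref{eq:stable}, $P$ is bounded on $I$. Its eigenvalues are at least $e^{-2\norm{F_1}_\infty}$: use the first term if $s\le1$, and the integral over $[s-1,s]$ otherwise. Choose $\theta>0$ with $R^2\theta\norm{P}_\infty\le d^2$, and set
\[
Q=cc^*+\theta P,\qquad S=Q^{1/2}.
\]
Then $Q'=F_1Q+QF_1^*+\theta\Id$, and the matrices $S$, $S^{-1}$ and $S'$ are bounded on $I$.

Let $\norm\xi\le R$ and $y=S^{-1}\xi$. Then
\[
S\xi=Qy=(c^*y)\,c+\theta Py,\qquad |c^*y|^2+\theta\,y^*Py=\norm\xi^2\le R^2 .
\]
Hence $|c^*y|\le R$ and $\norm{\theta Py}^2\le\theta\norm PR^2\le d^2$. So $S(s)\xi$ is within distance $d$ of a point $\zeta c(s)$ with $|\zeta|\le R$. Lemma~\ref{lem:cauchy}, applied to $\xi\mapsto\Phi_{t,s}(S(s)\xi)$, gives
\begin{equation}\label{eq:GS}
\norm{G_{N+1}(t,s)\,S(s)^{[N+1]}}\le Me^{-\beta(t-s)}R^{-N-1}.
\end{equation}

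The function $S^{-1}x$ solves an equation of the form \eqref{eq:ode}, with bounded coefficients
\[
\tilde F_1=S^{-1}(F_1S-S'),\qquad \tilde F_j=S^{-1}F_jS^{[j]}\quad(j\ne1).
\]
By the Leibniz rule, its truncation has the blocks $(S^{-1})^{[i]}\hat y_i$. Its initial value has norm at most $1$, because $Q(0)-x_0x_0^*$ is positive definite. Moreover
\[
S(\tilde F_1+\tilde F_1^*)S=F_1Q+QF_1^*-Q'=-\theta\Id,
\]
so that $\mu(\tilde F_1)\le-\theta/(2\norm Q_\infty)<0$. This equation therefore has a majorant $\tilde p$ with a negative linear coefficient and the constant term $\norm{S^{-1}}_\infty\delta$. Only the constant term depends on $\delta$. Choosing first $r\in(0,1]$ small, and then decreasing $\delta$, we get $\tilde p(r)\le0$. Lemma~\ref{lem:top} now gives
\[
\norm{(S(s)^{-1})^{[N]}\hat y_N(s)}\le1\qquad\text{for all } s\in I .
\]
Together with \eqref{eq:GS}, this yields
\begin{equation}\label{eq:Jbound}
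\sup_{t\in I}\norm{J_N[v](t)}\le\frac{M\norm{S^{-1}}_\infty}{\beta R}\,(N+1)\,R^{-N}\norm v_\infty
\end{equation}
for every bounded $v$ and every complex input with $\norm{F_0}_\infty\le\delta$. Part (b) follows from \eqref{eq:identity}, \eqref{eq:Jbound} and Lemma~\ref{lem:taylor}(i).

\subsubsection{The lower bound}

Fix $s_0\in I$. For $2\le j\le k$ define the bounded functions
\[
v_j(s)=\begin{cases}0&\text{if } s<s_0,\\ F_j(s)\,c(s)^{[j]}&\text{if } s\ge s_0.\end{cases}
\]
They are real if the data are real. Suppose that $\Lambda(\lambda v_j)\le q$ for every $j$ and all real $\lambda$ near $0$, including $\lambda=0$. We show that $\gamma(s_0)\le q$. Part (c) follows, since for $q<\gamma^*$ we can choose $s_0$ with $\gamma(s_0)>q$.

By part (a), $\gamma(0)\le q$. Fix $q'>q$ and $j$. Write $J_N^\lambda$ for the operator $J_N$ of the system with input $F_0=\lambda v_j$. Choose $t_N\in I$ such that
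\[
\norm{J_N^0[v_j](t_N)}\ge\tfrac12\sup_{t\in I}\norm{J_N^0[v_j](t)},
\]
and put $H_N(\lambda)=J_N^\lambda[v_j](t_N)$. Both the flow and the truncated solution depend holomorphically on $\lambda$. So the $H_N$ are holomorphic near a fixed small disc. By \eqref{eq:Jbound} they are bounded there by $L^N$, for some $L$. By \eqref{eq:identity},
\[
\lambda H_N(\lambda)=\eps_N(t_N)-\T_N(t_N).
\]
Our assumption and Lemma~\ref{lem:taylor}(i) give $\limsup\norm{H_N(\lambda)}^{1/N}\le q'$ for all small real $\lambda\ne0$. By Lemma~\ref{lem:twoconstants},
\begin{equation}\label{eq:J0}
\limsup_{N\to\infty}\Big(\sup_{t\in I}\norm{J_N^0[v_j](t)}\Big)^{1/N}\le q' .
\end{equation}

Now take $F_0=0$. Then $\hat y_N'=A^N_N\hat y_N$, so the last block of the truncation of order $N$ is $c^{[N]}$. For small $\zeta$, equation \eqref{eq:backward} and $c'=F_1c$ give
\[
\frac{\mathrm d}{\mathrm ds}\Phi_{t,s}(\zeta c(s))=-D\Phi_{t,s}(\zeta c(s))\sum_{j=2}^k\zeta^jF_j(s)c(s)^{[j]} .
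\]
For $i>k$, comparing the coefficients of $\zeta^i$ yields
\[
\frac{\mathrm d}{\mathrm ds}\big(G_i\,c^{[i]}\big)=-\sum_{j=2}^k(i-j+1)\,G_{i-j+1}\big((F_jc^{[j]})\otimes c^{[i-j]}\big).
\]
Integrate over $[s_0,t]$. Since $G_i(t,t)=0$, we obtain
\[
G_i(t,s_0)\,c(s_0)^{[i]}=\sum_{j=2}^kJ^0_{i-j}[v_j](t),\qquad t\ge s_0 .
\]
By \eqref{eq:J0} and Lemma~\ref{lem:taylor}(ii), $\gamma(s_0)\le q'$. Letting $q'\downarrow q$ completes the proof. \qed

\section{Conclusion}\label{sec:conclusion}

When only the norms of the data are known, the worst error of the Carleman truncation is that of the majorant equation, with or without forcing. For an individual polynomial system satisfying the assumptions of Theorem~\ref{thm:robust}, the rate under small forcing is governed by the complex solutions that start on discs around the trajectory of the linear part. Three questions are not settled here.

\begin{itemize}
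\item Theorem~\ref{thm:robust} is exact only in the limit of small forcing. For a given system and a forcing of fixed size, Theorem~\ref{thm:flow} provides an upper bound, and we do not know the exact rate in general.
\item The inputs that approach the rate $\gamma^*$ depend on time. If an autonomous system is perturbed by constant forcings only, the limiting rate may be smaller.
\item Upper bounds for $\gamma^*$, and admissible values of $R$ and $M$ in Theorem~\ref{thm:flow}, require enclosures of complex solutions. Their cost in high dimension has to be understood before the second method can be used routinely.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:stability}}

Choose $b>0$ such that $\sum_{j\ge2}F_j(t)z^{[j]}$ has Lipschitz constant at most $\beta/C_0$ on $\norm z\le b$, for all $t$. Put $d_0=b/(4C_0)$ and $\delta_0=\beta d_0/C_0$. Let $\norm z\le d_0$ and $\norm{F_0}_\infty\le\delta_0$. As long as the solution stays in the ball of radius $b$, variation of constants, \eqref{eq:stable} and Gronwall's inequality give
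\[
\norm{\Phi_{t,s}(z)}\le C_0e^{-\beta(t-s)}\norm z+\frac{C_0}{\beta}\norm{F_0}_\infty\le\frac b2 .
\]
So this estimate holds for all $t\ge s$ in $I$. It shows that $(s,z)$ is regular, and that $\norm{\Phi_{t,s}(0)}\le d_0$. The same argument, applied to the difference of two solutions, gives
\begin{equation}\label{eq:contract}
\norm{\Phi_{t,s}(z_1)-\Phi_{t,s}(z_2)}\le C_0e^{-\beta(t-s)}\norm{z_1-z_2},\qquad\norm{z_1},\norm{z_2}\le d_0 .
\end{equation}
This settles the pairs with $\norm{z'}\le d_0/2$, provided that $d\le d_0/2$.

The pairs $(s',z')\in K$ with $\norm{z'}\ge d_0/2$ form a compact set. Fix one of them. If $I=[0,T]$, put $t_1=T$. Otherwise choose $t_1>s'$ at which the unforced solution through $(s',z')$ has norm less than $d_0$. By continuous dependence, for all $(s,z)\in I\times\C^n$ near $(s',z')$ and all small inputs, the forced solution through $(s,z)$ exists and is uniformly bounded on $[s,t_1]$. In the second case it also has norm less than $d_0$ at $t_1$. From then on, \eqref{eq:contract} applies to $\Phi_{t_1,s}(z)$ and $\Phi_{t_1,s}(0)$.

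So the required estimate holds on a neighbourhood of $(s',z')$, for some $\delta$ and $M$. Finitely many such neighbourhoods cover the compact set, and their union contains its $d$-neighbourhood in $I\times\C^n$ if $d$ is small. \qed

\section{Proof of Lemma \ref{lem:twoconstants}}

We may assume $L\ge q$. Each function $h_N=N^{-1}\ln\norm{H_N}$ is subharmonic or identically $-\infty$, and is at most $\ln L$ on the disc. Put $h=\limsup_Nh_N$.

Let $\lambda$ be a nonreal interior point of the disc. Then $h_N(\lambda)$ is at most the average of $h_N$ with respect to harmonic measure, seen from $\lambda$, on the boundary of the half-disc containing $\lambda$. This measure has no atoms. Let $\varpi(\lambda)$ be the mass that it gives to the circular arc. The $h_N$ are uniformly bounded above, so Fatou's lemma gives
\[
h(\lambda)\le\ln q+\varpi(\lambda)\ln(L/q).
\]
Now apply the sub-mean inequality on the circle $|\lambda|=r<\lambda_0$, and Fatou's lemma again. We obtain
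\[
h(0)\le\ln q+\ln(L/q)\sup\{\varpi(\lambda) : |\lambda|=r,\ \lambda\notin\mathbb R\}.
\]
Since $\varpi(\lambda)\to0$ as $\lambda\to0$, letting $r\downarrow0$ gives $h(0)\le\ln q$. \qed

\end{document}
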